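# Belief Affirming and Smoothness in Fictitious Play

Claude

*Autonomous unpublished manuscript*

A fictitious player's switch is strict if the strategy she leaves is no longer a best reply. We show that, in every finite game, discrete fictitious play is belief affirming for a player if and only if her strict switches have vanishing frequency. Hence, when ties are broken by a fixed priority or by inertia, the smoothness condition of Monderer, Samet, and Sela is necessary as well as sufficient. In zero-sum games we bound the number of strict switches by a sublinear power of time, with constants that depend only on the size of the game. In almost every two-person game there are $O(\sqrt t)$ switches up to time $t$, unless beliefs accumulate at a point where both players have at least three best replies. In almost every $3\times3$ game, from almost every prior, the process converges or is belief affirming. *Journal of Economic Literature* Classification Numbers: C72, C73, D83.

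## 1. INTRODUCTION

Consider a player who takes part in a repeated finite game and always replies optimally to the empirical distribution of her rivals' past joint moves. Her belief promises her an expected payoff $E(t)$ in period $t$, while her average payoff so far is $A(t)$. Following Monderer, Samet, and Sela [14], the process is *belief affirming* for her if $E(t)-A(t)\to0$. It is *smooth* for her if the fraction of periods in which she changes her strategy tends to zero.

The main theorem of [14] on discrete processes, found independently by Fudenberg and Levine [9], says that smoothness implies belief affirming. In online learning it appears as an upper bound on the regret of "follow the leader" by the number of leader changes (de Rooij et al. [6, Lemma 9], Huang et al. [10]). In continuous time no condition is needed ([14]; see also Ostrovski and van Strien [15]). In discrete time some condition is needed, since players may miscoordinate forever (Fudenberg and Kreps [8]).

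The theorem leaves two questions. Is smoothness the right condition, and when does it hold? The authors of [14] note that they have no characterization of smooth processes. They suggest that smoothness is generic, and observe that it is so in $2\times2$ games.

In Section 2 we answer the first question. Call a switch *strict* if the abandoned strategy is no longer a best reply. *In every finite game, and whatever the rivals do, fictitious play is belief affirming for a player if and only if her strict switches have vanishing frequency* (Theorem A). Under fixed-priority or inertial tie breaking, belief affirming and smoothness are therefore the same property. Under these rules, moreover, two fictitious players in a two-person game either both have their beliefs affirmed or neither does.

With rational payoffs and no prior, necessity is immediate, because each strict switch costs at least a fixed amount. With real payoffs a switch can be arbitrarily cheap, and we charge the cost to a whole excursion from a strategy back to itself. For almost every payoff function we also find the exponent that relates the frequency of switches to $E-A$ (Theorem B).

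The remaining sections concern the second question. Section 3 deals with a class of $n$-person games that contains the two-person zero-sum games and the zero-sum network games. *In these games each player makes at most $Ct^{1-c}$ strict switches up to time $t$, where $C$ and $c>0$ depend only on the size of the game* (Theorem C). The known results for zero-sum games, due to Robinson [16], Shapiro [17], and Ewerhart and Valkanova [7], control payoffs and do not count cheap switches.

In Section 4 we turn to general two-person games. *In almost every such game, a fictitious play has $O(\sqrt t)$ switches, and $E-A=O(t^{-1/2})$, unless its beliefs have a limit point at which both players have at least three best replies* (Theorem D). There are no such points if one player has only two strategies or has diminishing returns. For almost every game of these kinds, the smoothness hypothesis of [14] can thus be deleted. Berger [3, 4] proved convergence of beliefs in related classes, but convergence does not imply belief affirming [14, Section 4]. The rate $t^{-1/2}$ was known for special zero-sum games, under restrictions on ties or initial moves [1, 12].

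In Section 5 we compare belief affirming with convergence. Neither implies the other [14]. However, *in almost every $3\times3$ game, from almost every prior, at least one of them holds* (Theorem E). We do not claim that smoothness is generic without qualification. Section 6 gives two examples that mark the limits of the results.

## 2. BELIEF AFFIRMING AND STRICT SWITCHES

There are $n$ players. Player $i$ has a finite strategy set $S^i$ and a payoff function $u^i$ on $S=\times_j S^j$. We write $S^{-i}=\times_{j\ne i}S^j$, and $U^i$ for expected payoffs. Let $K$ be the largest of the numbers $|u^i(a,z)-u^i(a',z)|$, over all $i$, all $a,a'\in S^i$, and all $z\in S^{-i}$. "Almost every" refers to Lebesgue measure.

A *path* is a sequence $\sigma(0),\sigma(1),\dots$ in $S$. Player $i$ may have a prior $b_0^{-i}\in\Delta(S^{-i})$ of weight $\kappa^i\ge0$. Her belief at $t\ge1$ is
$$b^{-i}(t)=\frac{1}{\kappa^i+t}\Big(\kappa^i b_0^{-i}+\sum_{\tau<t}\sigma^{-i}(\tau)\Big).$$
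The *score* of $a\in S^i$ at $t\ge0$ is
$$X^i_t(a)=\kappa^iU^i(a,b_0^{-i})+\sum_{\tau<t}u^i(a,\sigma^{-i}(\tau)).$$
The process is a *fictitious play for $i$* if $\sigma^i(t)$ maximizes $X^i_t$ for every $t$. It is a *fictitious play* if this holds for all players. The case $\kappa^i=0$ is the process of [14]. Unless stated otherwise, priors and tie breaking are arbitrary.

Put $E^i(t)=U^i(\sigma^i(t),b^{-i}(t))$ and $A^i(t)=\frac1t\sum_{\tau<t}u^i(\sigma(\tau))$, and define the *regret*
$$R^i(t)=\max X^i_t-\max X^i_0-\sum_{\tau<t}u^i(\sigma(\tau)).$$
Since $E^i(t)=\max X_t^i/(\kappa^i+t)$, we have
$$E^i(t)-A^i(t)=R^i(t)/t+O(1/t),$$
with no error term when $\kappa^i=0$. So the process is belief affirming for $i$ exactly when $R^i(t)/t\to0$.

Player $i$ *switches* at $t\ge1$ if $\sigma^i(t)\neq\sigma^i(t-1)$. The switch is *strict* if
$$g^i(t)=X^i_t(\sigma^i(t))-X^i_t(\sigma^i(t-1))$$
is positive. Let $M^i(t)$ be the number of her switches in periods $1,\dots,t$, and $N^i(t)$ the number of strict ones. The path is smooth for $i$ if $M^i(t)/t\to0$.

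The first lemma is an exact form of the computation in [14, Theorems A and C], known also as the "be the leader" argument (Kalai and Vempala [11]).

**LEMMA 1.** *In a fictitious play for $i$, $R^i(t)=\sum_{\tau=1}^t g^i(\tau)$, and*
$$0\le g^i(t)\le u^i(\sigma^i(t),\sigma^{-i}(t-1))-u^i(\sigma(t-1))\le K.\tag{1}$$
*If $s<t$ and $\sigma^i(s)=\sigma^i(t)=a$, then*
$$R^i(t)-R^i(s)=\sum_{\tau=s}^{t-1}\big[u^i(a,\sigma^{-i}(\tau))-u^i(\sigma(\tau))\big].\tag{2}$$

*Proof.* We have $\max X^i_t-\max X^i_{t-1}=g^i(t)+u^i(\sigma(t-1))$, and summing gives the first claim. The first two inequalities in (1) hold because $\sigma^i(t)$ maximizes $X^i_t$ and $\sigma^i(t-1)$ maximizes $X^i_{t-1}$. For (2), note that $\max X^i_t-\max X^i_s=X^i_t(a)-X^i_s(a)$. ∎

The cost $g^i(t)$ of one switch depends on the entire past. By (2), the cost of an excursion from $a$ back to $a$ depends only on what is played during the excursion. Short excursions therefore have only finitely many possible costs, and a player who switches often must make many short excursions.

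For an integer $L\ge1$, let $\gamma(L)$ be the least positive number that is a sum of at most $L$ terms of the form $u^i(a,z)-u^i(a',z)$. If there is no such number, put $\gamma(L)=1$.

**THEOREM A.** *Let $m=|S^i|$. In every fictitious play for $i$, for all $t,L\ge1$,*
$$\gamma(L)\Big(\frac{N^i(t)}m-\frac tL-1\Big)\le R^i(t)\le K\,N^i(t).\tag{3}$$
*Consequently, the process is belief affirming for $i$ if and only if $N^i(t)/t\to0$.*

*Proof.* The upper bound follows from Lemma 1.

For the lower bound, choose a strategy $a$ that is abandoned in at least $N^i(t)/m$ of the strict switches up to $t$. For such a switch, at $\tau$, let $\tau'$ be the next period in which $a$ is played. The intervals $[\tau,\tau']$ are disjoint. For at most one of them, $\tau'$ exceeds $t$ or does not exist. Among the others, at most $t/L$ contain more than $L$ periods.

For each remaining interval, $R^i(\tau')-R^i(\tau-1)\ge g^i(\tau)>0$. By (2), this difference is a sum of at most $L$ payoff differences, so it is at least $\gamma(L)$. Since $R^i$ is nondecreasing, adding over the intervals proves (3).

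If $N^i(t)/t\to0$, then $R^i(t)/t\to0$ by (3). If $R^i(t)/t\to0$, then (3) gives $\limsup N^i(t)/t\le m/L$ for every $L$. ∎

Call player $i$ *orderly* if $S^i$ can be ranked so that each of her non-strict switches leads to a higher strategy. This covers a player who breaks ties by a fixed priority, one who keeps her strategy as long as it is a best reply, and one who meets no ties after period 0.

**COROLLARY 1.** *A fictitious play for an orderly player is belief affirming for her if and only if it is smooth for her.*

*Proof.* At most $m-1$ non-strict switches can follow one another without a strict switch. Thus $N^i(t)\le M^i(t)\le mN^i(t)+m-1$. ∎

Smoothness is a property of the path alone, and so it can carry belief affirming from one player to another, even if their payoffs are unrelated.

**COROLLARY 2.** *A fictitious play for $i$ is belief affirming for $i$ whenever the path is smooth for all the other players. In particular, a fictitious play of orderly players that is belief affirming for $n-1$ of them is belief affirming for all.*

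*Proof.* Suppose the rivals play $z$ in periods $s,\dots,e$. By (1), $u^i(\sigma^i(\tau),z)$ is nondecreasing for $s\le\tau\le e+1$, and it increases at each strict switch in $[s+1,e+1]$. There are therefore at most $m-1$ such switches. Hence
$$N^i(t)\le(m-1)\Big(1+\sum_{j\ne i}M^j(t)\Big).$$
Now apply Theorem A and Corollary 1. ∎

For typical payoffs the converse takes the form of a power law, and all switches may be counted.

**THEOREM B.** *Let $m=|S^i|\ge2$ and $d=|S^{-i}|\ge2$. For almost every $u^i$ the following hold.*

(i) *For each $\varepsilon>0$ there is $C$ such that every fictitious play for $i$ satisfies*
$$M^i(t)\le m^2+Ct\,\big(R^i(t)/t\big)^{1/(d+\varepsilon)}\qquad\text{for all }t\ge1.$$

(ii) *If no strategy of $i$ is a best reply to every belief, then no inequality of this form with an exponent greater than $1/d$ holds for all fictitious plays for $i$.*

*Proof.* We omit the superscript $i$, and write $|\cdot|$ for the $\ell^1$ norm. For almost every $u$, each vector $w=u(a',\cdot)-u(a,\cdot)$ with $a\ne a'$ has the following property: for every $\varepsilon>0$ there is $c>0$ with
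$$|w\cdot k|\ge c\,|k|^{-(d-1+\varepsilon)}\qquad\text{for all }k\in\mathbb Z^d\setminus\{0\}.\tag{4}$$
Indeed, in a bounded box the set of $w$ that violate (4) with $c=1$ for a given $k$ has measure $O(|k|^{-d-\varepsilon})$. This is summable, so the Borel–Cantelli lemma applies. The finitely many exceptions are absorbed in $c$, since $w\cdot k\neq0$ for almost every $w$.

(i) Some ordered pair $(a,a')$ accounts for $J\ge M(t)/m^2$ switches, at times $\tau_1<\dots<\tau_J\le t$. We may assume $J\ge2$. Let $k_j$ count the rivals' moves in $[\tau_j,\tau_{j+1})$. Then $g(\tau_{j+1})-g(\tau_j)=w\cdot k_j$ and $\sum_j|k_j|\le t$. By (4) and Jensen's inequality,
$$2R(t)\ge\sum_{j<J}|w\cdot k_j|\ge c\,(J-1)^{d+\varepsilon}\,t^{-(d-1+\varepsilon)}.$$
Solving for $J$ proves (i).

(ii) We first find a belief with exactly two best replies. For almost every $u$, the vectors in $\mathbb R^d$ against which three strategies pay the same lie in finitely many subspaces of codimension two. Removing them leaves the open positive orthant connected. If the best reply were unique throughout what remains, it would be constant there, and hence optimal against every belief. So there is a strictly positive belief $p$ with exactly two best replies $a,a'$. Let $w=u(a',\cdot)-u(a,\cdot)$. Then $w\cdot p=0$, and by (4) the coordinates of $w$ are nonzero. They therefore take both signs.

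Fix $0<\varepsilon<1$ and put $\delta=L^{1-d+\varepsilon}$. We claim that for all large $L$ and all $y\in[-1,1]$ there is $k\in\mathbb Z^d$ with
$$|w\cdot k-y|\le\delta,\qquad |k-Lp|=o(L),\tag{5}$$
uniformly in $y$.

This is a standard transference argument (Cassels [5]). Put $\varepsilon'=\varepsilon/(2d)$ and $Q=L^{1-2\varepsilon'}$. The symmetric convex body
$$B=\{v:|v|\le Q,\ |w\cdot v|\le Q^{1-d}\}$$
has volume bounded away from zero. Let $\lambda_j$ be the least $\lambda$ such that $\lambda B$ contains $j$ independent integer vectors. By (4), applied with $\varepsilon'$, we have $\lambda_1^{d+\varepsilon'}\ge cQ^{-\varepsilon'}$. Minkowski's second theorem states that $\lambda_1\cdots\lambda_d\operatorname{vol}B\le2^d$, and so $\lambda_d=O(Q^{\varepsilon'})$.

Express $Lp+yw/(w\cdot w)$ in terms of $d$ independent integer vectors of $\lambda_dB$, and round the coefficients. The resulting integer vector $k$ differs from this point by an element of $d\lambda_dB$. Thus $|k-Lp|=O(L^{1-\varepsilon'})$ and $|w\cdot k-y|=O(L^{1-d+(2d-1)\varepsilon'})$, which proves (5).

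Now take $\kappa=0$ and fix a large $L$. Let $D=X_t(a')-X_t(a)$. The rivals play in blocks, whose count vectors are supplied by (5). These vectors are positive, and their lengths lie between $L/2$ and $2L$.

If $D\ge0$ at the start of a block, choose $k$ so that the block ends with $D\in[-3\delta,-\delta]$, and let the moves $z$ with $w_z>0$ come first. If $D<0$, end with $D\in[\delta,3\delta]$, and let the moves with $w_z<0$ come first. Since $3\delta<\min_z|w_z|$, the sign of $D$ is reversed only by the last move of each block.

By (5), beliefs eventually stay so close to $p$ that only $a$ and $a'$ can be best replies. From then on there is exactly one switch per block, and it has $g\le3\delta$. Therefore
$$\liminf M(t)/t\ge1/(2L),\qquad \limsup R(t)/t\le6L^{-d+\varepsilon}.$$
Letting $L\to\infty$ excludes every exponent above $1/(d-\varepsilon)$, and $\varepsilon$ is arbitrary. ∎

## 3. SMOOTHNESS IN ZERO-SUM GAMES

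From now on all players are fictitious players. Let $\mu\in\Delta(S)$ have marginals $\mu^i$ and $\mu^{-i}$. We call $\mu$ a *miscoordination* if
$$U^i(a,\mu^{-i})\ge U^i(\mu)\qquad\text{for every $i$ and every $a$ with }\mu^i(a)>0,$$
and at least one of these inequalities is strict. That is, each player would do at least as well by holding on to any one of the strategies she uses.

A *zero-sum network game* has payoffs $u^i(s)=\sum_{j\ne i}u^{ij}(s^i,s^j)$ with $\sum_iu^i=0$. Two-person zero-sum games are a special case. Such a game has no miscoordination. Indeed, let $\nu$ be the product of the marginals $\mu^j$. Then $\sum_a\mu^i(a)U^i(a,\mu^{-i})=U^i(\nu)$, so a miscoordination would give $0=\sum_iU^i(\nu)>\sum_iU^i(\mu)=0$.

We use Robinson's [16] device of asking whether all strategies have recently been optimal. A *stretch* is a finite interval of periods. Regard the sets $S^i$ as disjoint, and let $P$ be a set of $k$ strategies that includes all those used in a given stretch. A period $t$ is *$L$-full* if $t-L+1,\dots,t$ belong to the stretch and every strategy in $P$ is played in one of these periods.

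**LEMMA 2.** *Let some periods of a stretch of length $T$ be marked, and let $0<c\le1$. Suppose that each substretch of length $T'$ that omits a strategy of $P$ contains at most $C(T')^{1-c}$ marked periods. Then, apart from the first $L-1$ periods, at most $kCTL^{-c}$ marked periods fail to be $L$-full.*

*Proof.* Each such period lies in a maximal substretch, of length $T'\ge L$, that omits some $a\in P$. This substretch has at most $CT'L^{-c}$ marked periods. For a given $a$ these substretches are disjoint. Sum over them, and then over $a$. ∎

Robinson treats the full periods by estimating payoffs. We count them instead. If the recent past looks the same at two full periods, and a strict switch occurs at the second, then the play between them is a miscoordination.

**THEOREM C.** *Consider a game with no miscoordination, for instance a zero-sum network game. Let $r=\sum_i|S^i|$ and $c=(r|S|+1)^{-r}$. In every fictitious play,*
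$$N^i(t)\le(4r)^r\,t^{1-c}\qquad\text{for all $i$ and all $t\ge1$}.$$
*Hence the process is belief affirming, and it is smooth for each orderly player.*

*Proof.* Mark the periods in which some player makes a strict switch. Consider a stretch, and let $P$ be the set of the $k$ strategies used in it. We first show that at most $L^{k|S|}$ marked periods are $L$-full.

For an $L$-full period $t$ and $a\in P$, let $\ell_a(t)\le t$ be the last period in which $a$ is played. The *signature* of $t$ lists, for each $a\in P$ and each profile in $S$, how often the profile occurs in $[\ell_a(t),t)$. Its entries lie in $\{0,\dots,L-1\}$, so there are at most $L^{k|S|}$ signatures.

Suppose that marked $L$-full periods $s<t$ have the same signature. Let $\mu$ be the empirical distribution of play in $[s,t)$. For each $a\in P$, equality of the signatures shows that $[\ell_a(s),\ell_a(t))$ contains every profile exactly as often as $[s,t)$ does. If $a$ belongs to player $i$, then (2) gives
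$$(t-s)\big[U^i(a,\mu^{-i})-U^i(\mu)\big]=R^i(\ell_a(t))-R^i(\ell_a(s))\ge0.\tag{6}$$
Let $j$ be a player who switches strictly at $t$, and take $a=\sigma^j(t)$. Then $\ell_a(t)=t$, and so $\ell_a(s)=s$. Hence $\mu^j(a)>0$, and the difference of regrets in (6) is at least $g^j(t)>0$. Thus $\mu$ is a miscoordination, a contradiction. So marked $L$-full periods have distinct signatures.

We now show, by induction on $k$, that a stretch of length $T$ using at most $k$ strategies has at most $C_kT^{1-c_k}$ marked periods, where
$$C_n=c_n=1,\qquad C_k=4kC_{k-1},\qquad c_k=\frac{c_{k-1}}{k|S|+1}.$$
For $k=n$ play is constant, and only the first period can be marked. For $k>n$ we may assume that exactly $k$ strategies are used. Lemma 2 and the count above bound the number of marked periods by
$$L+L^{k|S|}+kC_{k-1}TL^{-c_{k-1}}.$$
With $L=\lfloor T^{1/(k|S|+1)}\rfloor$, this is at most $(2+2kC_{k-1})T^{1-c_k}\le C_kT^{1-c_k}$.

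Finally, $C_r\le(4r)^r$ and $c_r\ge c$. The last assertion follows from Theorem A and Corollary 1. ∎

We do not claim that this exponent is optimal, but it must depend on the size of the game. For each $k\ge2$, Abernethy, Lazarsfeld, and Wibisono [2] construct a two-person zero-sum game and a fictitious play, with no ties after period 0, in which $R^1(t)+R^2(t)$ is of order $t^{1-1/k}$. By (3), the number of strict switches is at least of that order.

## 4. SMOOTHNESS IN GENERIC TWO-PERSON GAMES

Let $n=2$. A *switching period* is one in which at least one player switches. Given two rows and two columns, each pair labeled $1,2$, write
$$\alpha_j=u^1(1,j)-u^1(2,j),\qquad \beta_j=u^2(j,1)-u^2(j,2).$$
We call the game *generic* if it satisfies the following conditions.

(G1) For each player $i$ and $a\ne a'$, the numbers $u^i(a,z)-u^i(a',z)$, $z\in S^{-i}$, are linearly independent over the rationals.

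(G2) No mixture of at most two strategies of one player makes the other player indifferent among three strategies.

(G3) For every choice and labeling of two rows and two columns, $\alpha_1\beta_1\ne\alpha_2\beta_2$.

These conditions can fail only on the zero sets of countably many nonzero polynomials in the payoffs. So almost every game is generic.

**LEMMA 3.** *For each generic game there is a constant $C$ with the following property. In any fictitious play, a stretch of length $T$ in which one of the players uses at most two strategies contains at most $C\sqrt T$ switching periods.*

*Proof.* Let $H$ be a subgame, obtained by deleting strategies, in which one player has at most two strategies. Let $F(T)$ be the largest number of switching periods in a stretch of length at most $T$, of any fictitious play of the whole game, during which play stays in $H$. We prove $F(T)=O(\sqrt T)$ by induction on the number $k$ of strategies in $H$. If $H$ is $1\times1$, then $F\le1$.

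Call $H$ *balanced* if some pair of mixed strategies in $H$ makes each player indifferent among all her strategies in $H$. By (G1) and (G2), a balanced $H$ that is not $1\times1$ is $2\times2$.

*The unbalanced case.* By compactness there is $\delta>0$ such that, against any pair of mixed strategies in $H$, some player has two strategies in $H$ whose payoffs differ by at least $\delta$. Let $P$ be the set of strategies of $H$. At an $L$-full period, the scores of two strategies in $P$ of the same player differ by at most $KL$, because each was maximal within the last $L$ periods.

Let $s<t$ be $L$-full. Applying the definition of $\delta$ to the empirical strategies on $[s,t)$ gives $\delta(t-s)\le2KL$. So all the $L$-full periods lie in a stretch of length at most $DL$, where $D=1+2K/\delta$.

Choose $\eta>0$ with $\sqrt\eta+\sqrt{D\eta}\le1/2$. For $T\ge2/\eta$ take $L=\lfloor\eta T\rfloor$. By the induction hypothesis, Lemma 2 applies to the switching periods with $c=1/2$. It yields
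$$F(T)\le F(\eta T)+F(D\eta T)+C'\sqrt T$$
for a constant $C'$. Since $F(T)\le T$, induction on $\lfloor T\rfloor$ gives $F(T)\le\max\{2C',\sqrt{2/\eta}\}\sqrt T$.

*The balanced $2\times2$ case.* Here $\alpha_1,\alpha_2$ have opposite signs, and so do $\beta_1,\beta_2$. Label the columns so that $\alpha_1>0>\alpha_2$. Put
$$x=X^1_t(1)-X^1_t(2),\qquad y=X^2_t(1)-X^2_t(2).$$
The profile $(a,z)$ adds $(\alpha_z,\beta_a)$ to $(x,y)$. By (G1), each of $x$ and $y$ vanishes in at most one period. After removing these periods we are left with at most three stretches, so we may assume that neither vanishes. Then player 1 plays 1 exactly when $x>0$, and player 2 plays 1 exactly when $y>0$.

Suppose first that $\beta_1>0>\beta_2$. Once $(1,1)$ or $(2,2)$ is played, it is played until the end of the stretch. So all switching periods but two are passages between $(1,2)$ and $(2,1)$. At such a passage both $x$ and $y$ have just changed sign, and therefore $|x|,|y|\le K$. Between two such passages $(x,y)$ moves only by the vectors $(\alpha_2,\beta_1)$ and $(\alpha_1,\beta_2)$, which are linearly independent by (G3). The time between the first and the last passage is therefore bounded, and so is $F$.

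Suppose next that $\beta_1<0<\beta_2$. Play then follows the familiar cycle $(1,1),(1,2),(2,2),(2,1)$ (see Metrick and Polak [13]), since at each profile one of $x,y$ moves toward zero and the other moves away from it. Let $n_1,\dots,n_5$ be the lengths of five consecutive runs of constant play, beginning with a run of $(1,1)$ and followed by a sixth run within the stretch. Comparing the signs of $x$ at the starts of runs 1, 3, 5, and the signs of $y$ at the starts of runs 2, 4, 6, we get
$$\alpha_1n_1<|\alpha_2|n_2,\quad |\beta_1|n_2<\beta_2n_3,\quad |\alpha_2|n_3<\alpha_1n_4,\quad \beta_2n_4<|\beta_1|n_5.\tag{7}$$
The product of these inequalities gives $n_1<n_5$. Thus the lengths of the runs of $(1,1)$, except possibly the last, are strictly increasing integers. There are therefore $O(\sqrt T)$ cycles. ∎

Call a pair of beliefs *critical* if each player has at least three best replies to her belief. The critical pairs form a closed set. For almost every game this set is empty or has codimension at least four, since each player's belief must satisfy two independent linear equations. Away from it, the process looks for a long time like one in which some player has only two strategies.

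**THEOREM D.** *Consider a generic two-person game, and a closed set $Z$ of pairs of beliefs that contains no critical pair. There is $C$ such that, in every fictitious play, at most $C\sqrt t$ switching periods $\tau\le t$ have $b(\tau)\in Z$.*

*In particular, if no limit point of the beliefs is critical, then for both players*
$$M^i(t)=O(\sqrt t)\qquad\text{and}\qquad E^i(t)-A^i(t)=O(t^{-1/2}).\tag{8}$$

*Proof.* We claim that there are $\eta\in(0,1)$ and $t_0\ge1$ such that, in any fictitious play, if $\tau\ge t_0$ and $b(\tau)\in Z$, then one of the players uses at most two strategies in $[\tau,(1+\eta)\tau]$.

Otherwise, for each $j\ge2$ there are a fictitious play and a period $\tau_j\ge j$, with $b(\tau_j)\in Z$, such that both players use at least three strategies in $[\tau_j,(1+1/j)\tau_j]$. In this interval each belief moves by at most $2/j$ in $\ell^1$. Pass to a subsequence on which the two triples of strategies are fixed and $b(\tau_j)$ converges. The limit lies in $Z$, and both triples consist of best replies there. This is a contradiction.

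Let $t_1$ be the first period from $t_0$ on with beliefs in $Z$, and let $t_{j+1}$ be the first such period after $(1+\eta)t_j$. The intervals $[t_j,(1+\eta)t_j]$ cover all such periods. By Lemma 3, the $j$th interval contains $O(\sqrt{t_j})$ switching periods. As the $t_j$ grow at least geometrically, the sum over $t_j\le t$ is $O(\sqrt t)$.

If no limit point is critical, take for $Z$ a small closed neighborhood of the set of limit points. The beliefs eventually stay in $Z$, and (8) follows with the help of (3). ∎

Player $i$ has *diminishing returns* if her strategies can be numbered so that $u^i(a+1,z)-u^i(a,z)$ is strictly decreasing in $a$ for each $z$. This is an open condition, and it does not restrict the other player's payoffs.

**COROLLARY 3.** *In a generic two-person game in which one player has two strategies, or has diminishing returns, every fictitious play satisfies (8).*

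*Proof.* That player never has three best replies, so there are no critical pairs. ∎

The order $\sqrt t$ for the number of switches cannot be lowered. Take a generic $2\times2$ game with $\alpha_1>0>\alpha_2$ and $\beta_1<0<\beta_2$. From some cycle on, the two sides of each inequality in (7) differ by at most $2K$. So $n_5-n_1$ is bounded, the $j$th cycle lasts $O(j)$ periods, and $M^i(t)$ is of order $\sqrt t$.

## 5. CONVERGENCE OR BELIEF AFFIRMING

In a generic $3\times3$ game a critical pair is a completely mixed equilibrium. By Theorem D, a process that is not belief affirming must come close to such an equilibrium infinitely often. We now show that typically it must converge.

The proof views the process as a piecewise translation lying over a translation of a torus. This idea comes from the theory of piecewise translation maps; see Volk [18] and the work of Adler et al. cited there.

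**THEOREM E.** *Fix positive weights $\kappa^1,\kappa^2$. In almost every $3\times3$ game, for almost every pair of priors, the fictitious play is smooth and belief affirming, or it converges to a completely mixed equilibrium.*

*Proof.* Let $\xi_t\in\mathbb R^4$ list the differences $X^i_t(a)-X^i_t(3)$, for $i=1,2$ and $a=1,2$. The profile $(a,z)$ adds to $\xi_t$ a vector $(v_z,w_a)\in\mathbb R^2\times\mathbb R^2$. Assume that the game is generic and that each of the triples $v_1,v_2,v_3$ and $w_1,w_2,w_3$ is affinely independent. This holds for almost every game.

The map from priors to $\xi_0$ is then an affine injection between spaces of dimension four. So it suffices to treat almost every $\xi_0$. The initial states that ever lead to a tie lie in countably many hyperplanes. We may therefore fix a priority rule and write $\xi_{t+1}=\Phi(\xi_t)$, where $\Phi$ is a translation on each of finitely many Borel sets. Preimages of null sets under $\Phi$ are null.

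*Step 1. For each closed ball $B$ and almost every $\xi_0$, the set $\{t:\xi_t\in B\}$ has an asymptotic density.*

In this step $|\cdot|$ denotes Lebesgue measure. Let $Y\subseteq B$ consist of the points that return to $B$ infinitely often, and let $\Psi:Y\to Y$ be the first return map. It is a translation on each of countably many Borel pieces, so $|\Psi(W)|\le|W|$ for every Borel $W\subseteq Y$.

The sets $Y_h=\Psi^h(Y)$ decrease to a set $Y_\infty$ with $\Psi(Y_\infty)\subseteq Y_\infty$. Also,
$$|Y_{h+1}|\le|\Psi(Y_\infty)|+|Y_h\setminus Y_\infty|.$$
Letting $h\to\infty$ gives $|\Psi(Y_\infty)|=|Y_\infty|$. Thus, up to null sets, the translated pieces of $Y_\infty$ are disjoint and fill $Y_\infty$. So $\Psi$ preserves Lebesgue measure on $Y_\infty$.

By Birkhoff's ergodic theorem, applied to the nonnegative return time, the average return time converges in $[1,\infty]$ almost everywhere on $Y_\infty$. Hence the density exists for almost every $\xi_0$ whose orbit meets $Y_\infty$. An orbit that never meets $Y$ visits $B$ finitely often.

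It remains to treat orbits that meet $Y$ but not $Y_\infty$. For every $h$, all but finitely many of their visits to $B$ lie in $Y_h\setminus Y_\infty$. The vectors $(v_z-v_3,0)$ and $(0,w_a-w_3)$ generate a lattice $\Lambda$ of rank four, and all nine increments $(v_z,w_a)$ are equal modulo $\Lambda$. So $\Phi$ induces a single translation of the torus $\mathbb R^4/\Lambda$.

Let $Z_h$ be the projection of $Y_h\setminus Y_\infty$ to the torus. These sets decrease, and their measures tend to zero. By Birkhoff's theorem, the frequency $f_h$ of visits to $Z_h$ exists almost everywhere, and its integral is the measure of $Z_h$. Hence $f_h\downarrow0$ almost everywhere. So for almost every remaining $\xi_0$ the density is zero. This proves Step 1.

*Step 2. A process that is not smooth visits some ball with positive upper density.*

Let $P$ consist of all six strategies. By Lemmas 2 and 3, the switching periods that are not $L$-full have upper density at most $6C/\sqrt L$. If the process is not smooth, the $L$-full periods must therefore have positive upper density for some $L$. In these periods each coordinate of $\xi_t$ is at most $KL$ in absolute value.

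*Step 3. Conclusion.*

Let $\xi_0$ satisfy Step 1 for all balls of integer radius about the origin, and suppose that the process is not smooth. By Step 2, the visits $t_1<t_2<\cdots$ to one of these balls have positive density. Hence $t_{j+1}/t_j\to1$. Since the increments of $\xi_t$ are bounded, $\xi_t/t\to0$.

Thus each player's expected payoff differences tend to zero. By affine independence, the beliefs converge to the unique pair at which both players are indifferent among all their strategies. This pair is an equilibrium, and by (G2) it is completely mixed. If instead the process is smooth, it is belief affirming by Theorem A. ∎

## 6. TWO EXAMPLES

The first example shows that the condition of Theorem A is strictly weaker than smoothness. It also shows that orderliness cannot be omitted from Corollary 1, or from the last assertion of Theorem C.

**EXAMPLE 1.** Consider matching pennies with no priors, where player 1 wishes to match. Let the path begin with $(H,H),(H,T)$ and then repeat the block
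$$(T,T),(T,T),(T,H),(T,H),(H,H),(H,H),(H,T),(H,T).$$
Let $x$ be the excess of $H$ over $T$ in player 2's past moves, and $y$ the excess of $T$ over $H$ in player 1's. Player 1 prefers $H$ when $x>0$, and player 2 prefers $H$ when $y>0$. Along the block, $(x,y)$ takes the values
$$(0,-2),(-1,-1),(-2,0),(-1,1),(0,2),(1,1),(2,0),(1,-1).$$
So the path is a fictitious play, and every switch after period 1 is made at a tie. The process is belief affirming, although each player switches once every four periods.

The second example shows that "almost every" cannot be omitted from Theorem B, even in the absence of ties. Theorem A holds for all payoff functions, but no power law does.

**EXAMPLE 2.** Let player $i$ have two strategies, whose payoff differences against the rivals' four moves are $1,-1,\theta,-\theta$, where $\theta\in(1,2)$ is irrational. We name the moves by these numbers. Let $p,q$ be positive integers with $0<\eta=q\theta-p<1$, and let there be no prior.

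The rivals first play $\theta$ for $q$ periods and $-1$ for $p$ periods, which brings the score difference to $\eta$. They then alternate between two blocks. The first consists of $2p$ moves $1$ followed by $2q$ moves $-\theta$. The second consists of $2p$ moves $-1$ followed by $2q$ moves $\theta$. Each block causes one switch, with $g^i=\eta$. Hence
$$\frac{N^i(t)}t\to\frac1{2(p+q)},\qquad E^i(t)-A^i(t)\to\frac{\eta}{2(p+q)}.$$
Take $\theta=1+\sum_{j\ge1}10^{-j!}$, and let $p/q$ be the $j$th partial sum, with $q=10^{j!}$. Then $\eta\le2q^{-j}$. So for this one payoff function, the inequality of Theorem B(i) fails for every positive exponent and every constant.
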